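\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{condition}{Condition}[section]
\newcommand{\e}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\one}{\mathbf 1}

\title{Consistency of penalised cost approaches\\ for an arbitrary number of changepoints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiple changepoints are often estimated by minimising an additive cost plus a fixed penalty for each change. Zheng, Eckley and Fearnhead reduced the consistency of this estimator to conditions on regions with at most one change. Their theorem loses a factor proportional to the number of changes, and its applications allow only $o(\log T)$ changes among $T$ observations. We remove this factor. If a fit can be spliced to the truth across a bounded number of regions, then the global estimator is nearly optimal on every single region, and the influence of other regions decays geometrically with distance. Without such a condition the factor is needed. We verify the condition for piecewise polynomials of any degree, with or without continuity constraints, and for spikes with exponential decay. In these models the penalty $(2+\epsilon)\log T$ is consistent for any number of changes whose signal strengths exceed a constant times $\log T$. For changes in slope we obtain the minimax localisation rate and the limit distribution of the estimated locations, again with no bound on the number of changes.
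\end{abstract}

\section{Introduction}

Changepoint methods are now routinely applied to long series that contain very many changes. A popular approach minimises a measure of fit plus a penalty $\beta$ for each change. The minimiser can be computed exactly for changes in mean \cite{KFE}, for changes in slope \cite{FML} and for spikes with exponential decay \cite{JW}. We ask which penalties recover the number $m^*$ of changes among $T$ observations, and how accurately the changes are then located.

For changes in mean, the theory goes back to Yao \cite{Yao}, who assumed $m^*$ bounded. Wang, Yu and Rinaldo \cite{WYR} allow $m^*$ to grow when $\beta$ is a large multiple of $\log T$, and Verzelen et al.\ \cite{VFLR} obtain optimal detection and localisation rates with a multiscale penalty. Such arguments add or delete a few changepoints and use the fact that the other segments are unaffected. This fails when neighbouring segments are linked by a constraint such as continuity. Even for unconstrained piecewise polynomials, the analysis of Yu, Chatterjee and Xu \cite{YCX} needs a penalty and a signal strength of order $m^*\log T$. They leave open whether the factor $m^*$ is an artefact.

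A general theory that allows constraints is due to Zheng, Eckley and Fearnhead \cite{ZEF}. They divide the data into $2m^*+1$ regions, each with at most one change. Suppose that a wrong fit loses at least $a$ on any region, and that no fit gains more than $b$ there. Their main result, Theorem 2.1, gives consistency if
\begin{equation}\label{old}
a>2m^*b .
\end{equation}
They deduce that $\beta=(2+\epsilon)\log T$ is consistent for means, slopes and spikes. Because of (\ref{old}), these applications need $m^*=o(\log T)$. They also impose further conditions on the sizes of the changes.

For changes in slope under in-fill asymptotics, the localisation error in \cite{ZEF} is $T^{2/3}(\log T)^{1/3}$. Do, Do and McKinley \cite{DDM} recently obtained $(T\log T)^{1/2}$, also for multivariate data and unknown variance, but with $m^*$ fixed and a penalty of order $(\log T)^\gamma$, $\gamma>1$. The same rate is known for other algorithms \cite{BCF,Fry}. When the number of changes is fixed and known, the classical rate is $T^{1/2}$ \cite{Hin,Fed,Chen}.

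Our first contribution is a local-to-global theorem in which the factor $2m^*$ of (\ref{old}) is replaced by a constant. We use one further local condition, which says that a fit can be joined to the truth across a bounded number of regions at a proportionate cost. An example shows that it cannot be dropped. The theorem bounds the cost of the global estimator on each region separately, so it also gives local error bounds that depend on neither $T$ nor $m^*$. The division into local regions is taken from \cite{ZEF}. The iteration in our proof is a weighted form of the hole-filling device from elliptic regularity theory \cite{Wid}.

Our second contribution is to verify the conditions for piecewise polynomials and for spikes, with arbitrarily uneven spacing and sub-Gaussian noise. The penalty $(2+\epsilon)\log T$ is then consistent even if $m^*$ is proportional to $T$, and at this level of generality the constant $2$ is optimal. This also removes the factor $m^*$ in \cite{YCX}. A change in slope of size $\Delta$, at distance $n$ from the nearest other change, is located with error $O_p(\Delta^{-1}n^{-1/2})$. We prove a matching lower bound and a central limit theorem.

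\section{General Framework}\label{sec:general}

\subsection{Problem setup}

We work with the model of \cite{ZEF}, but attach a parameter to each time rather than to each segment. Intervals of times are sets of integers. Let $\Theta$ be the parameter space. For each $t<T$, let $\mathcal R_t\subset\Theta^2$ be a set of permitted transitions that contains the diagonal. A \emph{fit} is a sequence $\theta=(\theta_1,\dots,\theta_T)$ with $(\theta_t,\theta_{t+1})\in\mathcal R_t$ for all $t<T$. It has a change at $t$ if $\theta_{t+1}\neq\theta_t$, and $N(\theta)$ is its number of changes. Given data-dependent costs $\mathcal C_t$, the estimator $\hat\theta$ is any fit that minimises
\[
\sum_{t=1}^T\mathcal C_t(\theta_t)+\beta N(\theta).
\]
Its changes are $\hat\tau_1<\dots<\hat\tau_{\hat m}$. The truth $\theta^*$ is a fit with changes $\tau_1^*<\dots<\tau^*_{m^*}$. We put $\tau_0^*=0$, $\tau^*_{m^*+1}=T$ and $\delta_j=\tau_j^*-\tau^*_{j-1}$. For given tolerances $n_j$, the event of interest is
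\[
\cE=\{\hat m=m^*\text{ and }|\hat\tau_j-\tau_j^*|\le n_j\text{ for all }j\}.
\]

\subsection{Local region conditions}

Fix $0=s_0<\dots<s_q=T$ such that each region $S_k=(s_{k-1},s_k]$ contains at most one true change. Let $N_k(\theta)$ count the changes of $\theta$ in $S_k$. The excess penalised cost on $S_k$ is
\[
D_k(\theta)=\sum_{t\in S_k}\{\mathcal C_t(\theta_t)-\mathcal C_t(\theta^*_t)\}+\beta\{N_k(\theta)-N_k(\theta^*)\}.
\]
A fit is \emph{correct} on $S_k$ if $N_k(\theta)=N_k(\theta^*)$ and, when $\tau_j^*\in S_k$, its change in $S_k$ is within $n_j$ of $\tau_j^*$. If $\hat\theta$ is correct on every region, then $\cE$ holds. Define
\[
A_k=\inf\{D_k(\theta):\theta\text{ is incorrect on }S_k\}.
\]
A set as a subscript denotes a sum, so that $D_J=\sum_{k\in J}D_k$.

\begin{condition}\label{c1}
There are finite random variables $Z_k\ge0$ such that $D_k(\theta)\ge-Z_k$ for every fit $\theta$.
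\end{condition}

The conditions of \cite{ZEF} supply tail bounds for $A_k$ and $Z_k$. To state the new condition, call $J=\{u+1,\dots,u+r\}\subset\{2,\dots,q-1\}$ a \emph{window} of length $r$. A \emph{splice from $\theta^{(1)}$ to $\theta^{(2)}$ across $J$} is a fit that equals $\theta^{(1)}_t$ for $t\le s_u+1$ and $\theta^{(2)}_t$ for $t>s_{u+r}$.

\begin{condition}\label{c2}
There are an integer $r\ge1$ and a constant $K\ge1$ with the following property. For every window $J$ of length $r$ and every fit $\theta$, there is a splice $\theta'$ across $J$ from $\theta$ to $\theta^*$, and also one from $\theta^*$ to $\theta$, such that
\begin{equation}\label{splice}
D_J(\theta')-D_J(\theta)\le K\{D_J(\theta)+2Z_J\}.
\end{equation}
\end{condition}

The next lemma reduces (\ref{splice}) to a deterministic statement. In our applications $M_k$ is the expectation of $D_k$.

\begin{lemma}\label{lem:det}
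Let $0<\kappa\le1$, $K_0\ge1$ and $Z_k\ge0$. Let $M_k$ be non-negative functions such that, for all fits,
\[
|D_k(\theta)-M_k(\theta)|\le(1-\kappa)M_k(\theta)+Z_k .
\]
Suppose that the splices in Condition~\ref{c2} exist with (\ref{splice}) replaced by $M_J(\theta')\le K_0M_J(\theta)$. Then Conditions~\ref{c1} and~\ref{c2} hold with $K=2K_0/\kappa$.
\end{lemma}

\subsection{Global changepoint consistency}

We can now state the main result. All proofs are in the appendices.

\begin{thm}\label{thm:main}
Assume Conditions~\ref{c1} and~\ref{c2}. Let $0<\eta\le1$ and $\rho=K/(K+\eta)$. Then, for every region $S_j$,
\begin{equation}\label{main}
D_j(\hat\theta)\le R_j:=(1+\eta)\sum_{k\ne j}\rho^{\lceil|k-j|/r\rceil}Z_k .
\end{equation}
This has the following consequences.
\begin{itemize}
\item[(a)] If $b\ge0$ and $a>4rKb$, then
\[
\p(\cE)\ge1-\sum_{k=1}^q\{\p(A_k<a)+\p(Z_k>b)\}.
\]
\item[(b)] Suppose that the pairs $(A_k,Z_k)$ are independent, and that $\e e^{(1+\eta)\lambda Z_k}\le\Gamma$ for some $\lambda>0$ and all $k$. Then
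\[
\p(\cE)\ge1-\Gamma^{2rK/\eta}\sum_{k=1}^q\e e^{-\lambda A_k}.
\]
\item[(c)] Under the assumptions of (b) and of Lemma~\ref{lem:det}, $\e e^{\lambda\kappa M_j(\hat\theta)}\le\Gamma^{1+2rK/\eta}$ for every $j$.
\end{itemize}
\end{thm}

If $r=q$ there are no windows, so Condition~\ref{c2} holds in every model with $K=1$. Then (\ref{main}) reads $D_j(\hat\theta)\le\sum_{k\ne j}Z_k$, and with $q=2m^*+1$ we recover the criterion (\ref{old}). If $r$ and $K$ are constants, part (a) replaces $2m^*$ by a constant, with no assumption on the dependence in the data. Part (b) loses only a factor $1+\eta$ in the exponent, which is what preserves sharp penalty constants. Part (c) bounds the error of the global estimator on a single region.

The following example shows that local bounds on $A_k$ and $Z_k$ are not enough.

\begin{proposition}\label{prop:counter}
Consider changes in mean, with squared error cost and independent $N(0,1)$ noise. Let $\Theta=\{-T\}\cup[0,\infty)$. Impose the single constraint that a change from a multiple of $T$ must lead to a multiple of $T$ or to $T+1$. Let $\beta=(2+\epsilon)\log T$, $m^*=\lceil2\beta\rceil$ and $\min_j\delta_j\ge\sqrt T$. Let the true segment means be $-T,T,2T,T,2T,\dots$. Then $\p(\hat m=m^*)\to0$.
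\end{proposition}

Constraints only remove fits, so this model inherits all local bounds from the ordinary change-in-mean model. By Proposition~\ref{prop:local} below, the sum in (a) tends to zero for $a=\sqrt{\log T}$ and any fixed ratio $a/b$. Yet consistency already fails when $m^*$ is of order $\log T$.

\section{Applications}\label{sec:app}

Let $\Theta$ be a linear space of functions of time. We observe $x_t=\theta_t^*(t)+\eps_t$ and use the cost $\mathcal C_t(p)=\{x_t-p(t)\}^2$. The $\eps_t$ are independent, with $\e e^{y\eps_t}\le e^{y^2/2}$ for all real $y$. This covers Gaussian noise of known variance after rescaling. We treat two families together.
\begin{itemize}
\item[(P)] $\Theta$ is the space of polynomials of degree at most $d$. For a fixed $d_0\in\{0,\dots,d\}$, the polynomial $\theta_{t+1}-\theta_t$ must vanish at the $d_0$ points of $(t-d_0,t]$. We put $L=\infty$.
\item[(E)] $\Theta$ consists of the multiples of $t\mapsto\alpha^t$, where $1/2\le\alpha<1$ may depend on $T$. There are no constraints. We put $d=d_0=0$ and $L=1/(1-\alpha)$.
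\end{itemize}
In (P), $d=0$ is the change-in-mean model and $d_0=d=1$ is the change-in-slope model. The case $d_0=0$ gives unconstrained piecewise polynomials. The case $d_0=d$ gives discrete splines \cite{Tib}, that is, $L_0$ trend filtering.

Assume $m^*\ge1$. Define the tolerance, the jump and the signal strength of the $j$th change by
\[
n_j=\lfloor\min(\delta_j/4,\delta_{j+1}/4,L)\rfloor,\qquad
\psi_j=\theta^*_{\tau_j^*+1}-\theta^*_{\tau_j^*},\qquad
\cS_j=\sum_{i=1}^{n_j}\psi_j(\tau_j^*+i)^2 .
\]
Fix $0<\epsilon\le1$. From now on $C$ and $c$, with or without subscripts, are positive constants that depend only on $d$ and $\epsilon$. Those without subscripts may change from line to line. For a sufficiently large $C_0$ we assume
\begin{equation}\label{assume}
\beta\ge(2+\epsilon)\log T,\qquad \min_j\delta_j\ge4(d+1),\qquad \min_j\cS_j\ge C_0\beta .
\end{equation}

We use $q=m^*$ regions, with $s_k=\lfloor(\tau_k^*+\tau_{k+1}^*)/2\rfloor$ for $0<k<q$. Then $(\tau_k^*-2n_k,\tau_k^*+2n_k]\subset S_k$. Let $\kappa=\epsilon/50$ and
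\begin{gather*}
Q_k(\theta)=\sum_{t\in S_k}\{\theta_t(t)-\theta^*_t(t)\}^2,\qquad M_k=Q_k+\beta(N_k-1),\\
Z_k=\sup_\theta\{|D_k(\theta)-M_k(\theta)|-(1-\kappa)M_k(\theta)\}.
\end{gather*}
Taking $\theta=\theta^*$ shows that $Z_k\ge0$. The next two propositions verify the local conditions.

\begin{proposition}\label{prop:local}
Assume (\ref{assume}). Then $M_k\ge Q_k/2$ for all fits, and $M_k\ge\beta$ for fits that are incorrect on $S_k$. With $\lambda=(1-4\kappa)/2$,
\[
\e e^{-\lambda A_k}\le C|S_k|T^{-1-\epsilon/3}\log T,\qquad
\e e^{(1+\kappa)\lambda Z_k}\le C\log T,\qquad \e e^{cZ_k}\le C .
\]
\end{proposition}

\begin{proposition}\label{prop:splice}
Assume (\ref{assume}). Then the splices required by Lemma~\ref{lem:det} exist with $r=2d+2$ and with $K_0$ depending only on $d$.
\end{proposition}

Write $\hat Q_j=Q_j(\hat\theta)$ for the squared error of the estimator on the region around $\tau_j^*$.

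\begin{thm}\label{thm:app}
In models (P) and (E), assume (\ref{assume}). Then, whatever the value of $m^*$,
\[
\p(\cE)\ge1-CT^{-\epsilon/4}\qquad\text{and}\qquad\max_j\e\exp(c\hat Q_j)\le C .
\]
\end{thm}

In particular, each $\hat Q_j$ is $O_p(1)$ and $\max_j\hat Q_j=O_p(\log(2m^*))$. The total risk $\e\sum_j\hat Q_j$ is at most $Cm^*$, with no logarithmic factor. We now turn these bounds into statements about the locations.

\subsection{Change-in-mean and piecewise polynomial problems}

\begin{corollary}\label{cor:poly}
In model (P), assume (\ref{assume}). On $\cE$, for every $j$, either $|\hat\tau_j-\tau_j^*|\le d$ or
\[
\max_{0\le i\le d}\psi_j^{(i)}(\tau_j^*)^2\,|\hat\tau_j-\tau_j^*|^{2i+1}\le C\hat Q_j ,
\]
where $\psi_j^{(i)}$ is the $i$th derivative of $\psi_j$.
\end{corollary}

For a change in mean of size $\Delta_j$ the error is $O_p(\Delta_j^{-2})$. This improves Theorem 3.1 of \cite{ZEF}, but the rate itself is known from \cite{VFLR}.

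For $d_0=0$ and general $d$, our estimator is the first-stage estimator of \cite{YCX}. By Lemma~\ref{lem:flat} and Taylor's formula, $\cS_j$ is of the order of $\max_i\psi_j^{(i)}(\tau_j^*)^2n_j^{2i+1}$, which is their measure of signal strength. The factor $m^*$ can therefore be removed from their penalty, their signal condition and their first-stage error bound. For a different, test-based procedure with near-optimal localisation in this model, see \cite{GF}.

\subsection{Change-in-slope and discrete spline problems}\label{sec:slope}

Let $d_0=d$, and let $\Delta_j=|\psi_j^{(d)}|$ be the size of the change in the $d$th derivative. Then $\cS_j$ is of order $\Delta_j^2n_j^{2d+1}$. The constraint leads to a faster rate.

\begin{corollary}\label{cor:spline}
Let $d_0=d\ge1$ and assume (\ref{assume}). On $\cE$, for every $j$,
\[
|\hat\tau_j-\tau_j^*|\le\frac{C\hat Q_j^{1/2}}{\Delta_j\,n_j^{d-1/2}} .
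\]
\end{corollary}

For changes in slope under in-fill asymptotics, $\Delta_j\asymp1/T$ and $n_j\asymp T$, so the error is $O_p(T^{1/2})$. Neither the penalty constant nor the rate can be improved.

\begin{proposition}\label{prop:lower}
Consider model (P) with $d_0=d$ and $N(0,1)$ noise.
\begin{itemize}
\item[(i)] Let $\beta\le(2-\epsilon)\log T$, and let $T\to\infty$ through multiples of $4(d+1)$. There are signals with all $\delta_j=4(d+1)$, and with $\min_j\cS_j$ as large as we wish, for which $\p(\hat m=m^*)\to0$.
\item[(ii)] Let $d\ge1$. Let $m\ge2$ and $\delta\ge4(d+1)$ be integers, let $T=2\delta(m+1)$, and let $\Delta>0$ satisfy $\Delta^2\delta^{2d+1}\ge\log m$. For any estimator $\tilde\tau_{1:m}$ there is a signal with $m$ changes, $\delta\le\delta_j\le3\delta$ and $\Delta\le\Delta_j\le3\Delta$, for which
\[
\p\left(\max_j|\tilde\tau_j-\tau_j^*|\ge\frac12\left\lfloor\frac{c\sqrt{\log m}}{\Delta\,\delta^{d-1/2}}\right\rfloor\right)\ge\frac14 .
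\]
\end{itemize}
\end{proposition}

It is suggested in \cite[Section 4]{ZEF} that $\hat\tau_j$ should have the same limit law as the estimator of a single change from the data between $\tau_{j-1}^*$ and $\tau_{j+1}^*$. We confirm this for changes in slope, where that law is the normal law of \cite{Hin,Fed}.

\begin{thm}\label{thm:clt}
Let $d_0=d=1$, let the noise be $N(0,1)$, and let $T\to\infty$ with (\ref{assume}) in force. Let $j=j(T)$ satisfy $1<j<m^*$ and $(\delta_j+\delta_{j+1})\max_{|k-j|\le1}\Delta_k^2\to0$. Then
\[
\frac{\Delta_j}{2}\left(\frac{\delta_j\delta_{j+1}}{\delta_j+\delta_{j+1}}\right)^{1/2}(\hat\tau_j-\tau_j^*)\longrightarrow N(0,1)\quad\text{in distribution.}
\]
\end{thm}

The extra condition makes the restriction to integer locations negligible. It involves only three consecutive changes, and it holds under in-fill asymptotics.

\subsection{Spike and exponential decay problem}

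In model (E), let $\Delta_j=|\psi_j(\tau_j^*+1)|$ be the height of the $j$th spike. Then $\cS_j=\Delta_j^2(1-\alpha^{2n_j})/(1-\alpha^2)$, which is of order $\Delta_j^2n_j$.

\begin{corollary}\label{cor:spike}
In model (E), assume (\ref{assume}). On $\cE$ we have $|\hat\tau_j-\tau_j^*|\le C\hat Q_j/\Delta_j^2$ for every $j$.
\end{corollary}

The constants do not depend on $\alpha$, and the number of spikes is unrestricted. Our signal strength increases with $n_j$ and differs from the expression printed in \cite[Section 3.3]{ZEF}, so the two signal conditions are not directly comparable.

\section{Discussion}

Under the splicing condition, a penalised cost estimator cannot pay for an error in one place with many small gains elsewhere. This is why the number of changes drops out of the conditions. Proposition~\ref{prop:counter} shows that such trades do occur under other constraints.

Our results have some limitations. The constants other than the penalty constant are not optimised, and they grow quickly as $\epsilon\to0$. The noise scale and the decay rate are taken as known, and segments must contain at least $4(d+1)$ points. The constant $2$ is optimal over the class (\ref{assume}), but we do not claim that it is optimal for each signal in that class.

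\appendix

\section{Proofs of Section \ref{sec:general}}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
The hypothesis gives $\kappa M_k-Z_k\le D_k\le2M_k+Z_k$, and Condition~\ref{c1} follows. Also
\[
D_J(\theta')-D_J(\theta)\le2K_0M_J(\theta)+2Z_J\le K\{D_J(\theta)+Z_J\}+2Z_J .
\]
Since $K\ge2$, this implies (\ref{splice}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $j$. For $i\ge1$ let $J_i=\{k\in[1,q]:\lceil|k-j|/r\rceil=i\}$, and let $J_i^-$ and $J_i^+$ be its parts to the left and right of $j$. Put
\[
Y_i=Z_{J_i},\qquad E_i=D_{J_i}(\hat\theta)+Y_i\ge0 .
\]
Both vanish for large $i$.

For each $i$ we build a competitor to $\hat\theta$. If $j-ir\ge2$, let $\theta^-$ be the splice from $\hat\theta$ to $\theta^*$ across $J_i^-$, and otherwise let $\theta^-=\theta^*$. If $j+ir\le q-1$, let $\theta^+$ be the splice from $\theta^*$ to $\hat\theta$ across $J_i^+$, and otherwise let $\theta^+=\theta^*$. Both equal $\theta^*$ on $S_j$. Hence the sequence $\tilde\theta$ that follows $\theta^-$ up to time $s_j$, and $\theta^+$ afterwards, is a fit.

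We have $D_k(\tilde\theta)=0$ for $|k-j|\le(i-1)r$, and $D_k(\tilde\theta)=D_k(\hat\theta)$ for $|k-j|>ir$. For $J=J_i^\pm$,
\[
D_J(\tilde\theta)-D_J(\hat\theta)\le K\{D_J(\hat\theta)+2Z_J\}.
\]
If a splice was used, this is (\ref{splice}). If not, the left side is $-D_J(\hat\theta)\le Z_J$ and the right side is at least $Z_J$. As $\hat\theta$ minimises $\sum_kD_k$, we conclude that
\[
D_j(\hat\theta)+\sum_{l<i}(E_l-Y_l)\le K(E_i+Y_i),\qquad i\ge1 .
\]
Multiply by $(1-\rho)\rho^{i-1}$ and sum over $i\ge1$. Since $K(1-\rho)=\eta\rho$, we obtain
\[
D_j(\hat\theta)+\sum_{l\ge1}\rho^l(E_l-Y_l)\le\eta\sum_{l\ge1}\rho^l(E_l+Y_l).
\]
This proves (\ref{main}), because $E_l\ge0$ and $\eta\le1$.

The weights $w_k=\rho^{\lceil|k-j|/r\rceil}$, $k\ne j$, are at most $1$, and their sum is at most $2r\rho/(1-\rho)=2rK/\eta$. If $\hat\theta$ is incorrect on $S_j$, then $A_j\le R_j$.

For (a), take $\eta=1$. If all $Z_k\le b$ and all $A_k\ge a$, then $R_j\le4rKb<A_j$ for every $j$, so $\cE$ holds.

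For (b), independence and Jensen's inequality give $\e e^{\lambda R_j}\le\prod_{k\ne j}\Gamma^{w_k}\le\Gamma^{2rK/\eta}$. As $R_j$ is independent of $A_j$, we have $\p(A_j\le R_j)\le\e e^{\lambda R_j}\,\e e^{-\lambda A_j}$. Now sum over $j$.

For (c), use $\kappa M_j(\hat\theta)\le D_j(\hat\theta)+Z_j\le R_j+Z_j$ and the same bound on $\e e^{\lambda R_j}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
With probability tending to one, $(\sum_{t\in I}\eps_t)^2\le6|I|\log T$ for all intervals $I$. Suppose that this holds, that $T$ is large and that $\hat m=m^*$. Then $g=\hat\theta-\theta^*$ has at most $2m^*+1$ constant pieces and satisfies $\|g\|^2\le2\langle\eps,g\rangle$. By the Cauchy--Schwarz inequality,
\[
\|g\|^2\le24(2m^*+1)\log T=O(\log^2T).
\]
Thus $|g_t|<T/2$ for all $t$. So $\hat\theta$ changes at every $\tau_j^*$, and hence nowhere else. Then $g$ is constant on each true segment, and $\delta_j\ge\sqrt T$ gives $|g_t|<1$. The first fitted mean must therefore be $-T$. By induction, the constraint forces each later mean to be the true one. So $\hat\theta=\theta^*$.

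Now consider the sequence that equals $-T$ up to $\tau_1^*$ and $T+1$ at $\tau_1^*+1$. On the rest of the second segment, and on each later segment, let it equal the sample mean. With probability tending to one these sample means are positive and are not multiples of $T$, so the sequence is a fit. Its penalised cost minus that of $\theta^*$ is $\beta+1-2\eps_{\tau_1^*+1}-X$, where $X\sim\chi^2_{m^*}$. As $m^*\ge2\beta$, this is negative with probability tending to one, and then $\hat\theta\ne\theta^*$.
\end{proof}

\section{Proofs of Section \ref{sec:app}}

For an interval $I$, write $\|p\|_I^2=\sum_{t\in I}p(t)^2$. Let $W(I)$ be the squared norm of the projection of $(\eps_t)_{t\in I}$ onto the restriction of $\Theta$ to $I$. Let $V(I)$ be the maximum of $|\sum_{t\in I'}\eps_t|$ over intervals $I'\subset I$. Both are zero if $I$ is empty.

In model (P), put $\phi(y)=y(y+1)\cdots(y+d-1)/d!$, with $\phi=1$ if $d=0$. The permitted jumps at time $t$ form a linear space that contains $\phi(\cdot-t)$. When $d_0=d$, they are exactly its multiples.

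\subsection{Preliminary lemmas}

\begin{lemma}\label{lem:flat}
Let $I$ be an interval of $n$ points, with $d+1\le n\le L$. Let $I'$ be an interval whose points are all within $Bn$ of $I$. Then, for $p\in\Theta$,
\[
\max_{t\in I'}|p(t)|\le Cn^{-1/2}\|p\|_I,\qquad
\Big|\sum_{t\in I'}\eps_tp(t)\Big|\le Cn^{-1/2}\|p\|_I\,V(I').
\]
In model (P), also $|p^{(i)}(y)|\le Cn^{-i-1/2}\|p\|_I$ for all real $y$ within $Bn$ of $I$. Here $C$ may depend on $B$.
\end{lemma}

\begin{proof}
In (P), let $h=\lfloor n/(d+1)\rfloor\ge n/(2d+2)$. The interval $I$ contains $h$ disjoint arithmetic progressions with $d+1$ terms and step $h$. On one of them, $|p|\le h^{-1/2}\|p\|_I$. Differentiating the Lagrange interpolation formula at these nodes gives the bounds on $p^{(i)}$. In (E), $p$ is monotone and $\alpha^n\ge\alpha^L\ge1/4$. In both cases the maximum and the total variation of $p$ on $I'$ are at most $Cn^{-1/2}\|p\|_I$. Summation by parts completes the proof.
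\end{proof}

When a region $S=S_k$ is fixed, we drop the index $k$ from $\tau_k^*,n_k,\psi_k,\Delta_k,\cS_k,Q_k,M_k,D_k$ and $N_k$. We then write
\[
H=[\tau^*-n,\tau^*+n],\quad I_-=(s_{k-1},\tau^*-n],\quad I_+=(\tau^*+n,s_k],\quad g_t=\theta_t(t)-\theta_t^*(t).
\]
Note that $d+1\le n\le L$ and $|I_\pm|\ge n$.

\begin{lemma}\label{lem:geom}
(i) If $\theta$ has no change in $H$, then $Q\ge c_0\cS$.

(ii) Let $\theta$ be correct on $S$, with its change at $\tau$. Let $G=(\min(\tau,\tau^*),\max(\tau,\tau^*)]$, and let $p_\pm\in\Theta$ be the value of $\theta_t-\theta^*_t$ on $I_\pm$. Then
\begin{equation}\label{decomp}
g_t=p_-(t)\one\{t\le\tau\}+p_+(t)\one\{t>\tau\}-\operatorname{sign}(\tau-\tau^*)\psi(t)\one\{t\in G\},\qquad t\in S,
\end{equation}
and $\|\psi\|_G^2\le C_1Q$.

(iii) If in addition $d_0=d\ge1$, then $\Delta^2(\tau-\tau^*)^2n^{2d-1}\le CQ$.
\end{lemma}

\begin{proof}
(i) For some $p\in\Theta$, we have $g=p$ on $(\tau^*-n,\tau^*]$ and $g=p-\psi$ on $(\tau^*,\tau^*+n]$. By Lemma~\ref{lem:flat}, the norm of $p$ on the second interval is at most $C\sqrt Q$. Hence so is that of $\psi$.

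(ii) The identity follows by checking the cases $\tau\ge\tau^*$ and $\tau<\tau^*$. Apply Lemma~\ref{lem:flat} to the $n$ points of $I_\pm$ nearest to $\tau^*$. It gives $|p_\pm|\le C\sqrt{Q/n}$ on $H$. Since $|G|\le n$, the bound follows from (\ref{decomp}).

(iii) Here $p_+-p_-=a\phi(\cdot-\tau)\pm\Delta\phi(\cdot-\tau^*)$ for some real $a$, and $\phi^{(d-1)}(y)=y+(d-1)/2$. At $y=\tau-(d-1)/2$, the derivative of order $d-1$ of $p_+-p_-$ therefore has modulus $\Delta|\tau-\tau^*|$. By Lemma~\ref{lem:flat}, this modulus is at most $Cn^{-d+1/2}\sqrt Q$.
\end{proof}

Part (ii) of the next lemma says that one free changepoint costs only a logarithmic factor. This is the iterated logarithm effect studied, for example, in \cite{SHH}. In \cite{ZEF} it is exploited for slopes by a different method.

\begin{lemma}\label{lem:noise}
Let $0<\mu<1/2$, and allow $C$ to depend on $\mu$.

(i) For every non-empty interval $I$, $\e e^{\mu W(I)}\le(1-2\mu)^{-(d+1)/2}$ and $\e e^{V(I)^2/(16|I|)}\le3$.

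(ii) Let $d+1\le n\le L$, and let $H'\subset[a,b]$ be an interval of at most $2n+1$ points. Then
\[
\e\max_{t\in H'}\exp\{\mu W((a,t])+\mu W((t,b])\}\le C\log(2n).
\]
\end{lemma}

\begin{proof}
(i) We argue as in \cite{HKZ}. Let $P$ be the projection, and let $\xi$ be an independent standard Gaussian vector. Then
\[
\e e^{\mu\|P\eps\|^2}=\e e^{\sqrt{2\mu}\langle P\xi,\eps\rangle}\le\e e^{\mu\|P\xi\|^2}\le(1-2\mu)^{-(d+1)/2}.
\]
Next, $V(I)$ is at most twice the largest modulus of a partial sum. Doob's inequality gives $\p(V(I)>y)\le2e^{-y^2/(8|I|)}$, and integration gives the second bound.

(ii) At most $2d+2$ values of $t$ have $\min(t-a,b-t)\le d$. By (i), each contributes at most $C$. Group the other values according to the number $\nu=2^i(d+1)$ for which
\[
\nu\le\min(t-a,b-t,n)<2\nu .
\]
There are at most $C\log(2n)$ groups, and each lies in the union of two intervals of at most $4\nu$ points. For $0<\gamma\le1$, cut each group into at most $8/\gamma+2$ pieces of diameter at most $\gamma\nu$.

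Let $u$ and $v$ be the smallest and largest elements of a piece, and let $u\le t\le v$. Lemma~\ref{lem:flat}, with $I=(u-\nu,u]\subset(a,u]$, shows that for all $p\in\Theta$
\[
\Big|\sum_{i\in(a,t]}\eps_ip(i)\Big|\le\big\{W((a,u])^{1/2}+C\nu^{-1/2}V((u,v])\big\}\|p\|_{(a,t]} .
\]
The expression in braces therefore bounds $W((a,t])^{1/2}$. The symmetric bound holds for $W((t,b])^{1/2}$. Choose $\zeta>0$ with $(1+\zeta)\mu<1/2$. Throughout the piece,
\[
W((a,t])+W((t,b])\le(1+\zeta)\{W((a,u])+W((v,b])\}+C(1+1/\zeta)V((u,v])^2/\nu .
\]
The three random variables on the right are independent. Choose $\gamma$ so that $\mu C(1+1/\zeta)\gamma\le1/16$. By (i), each piece then contributes at most a constant.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:local}}

Fix a region, and take $C_0\ge2/(\kappa c_0)$. By Lemma~\ref{lem:geom}(i), a fit with no change in $H$ has $\kappa Q\ge2\beta$, so that $M\ge Q-\beta\ge Q/2\ge\beta$. Any other incorrect fit has $N\ge2$, so that $M\ge Q+\beta$. A correct fit has $M=Q$. This proves the first assertion.

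Let $F$ be the set of changes of $\theta$ in $S$. Cut $S$ after each point of $F\cup\{\tau^*\}$, and let $U(F)$ be the sum of $W$ over the resulting intervals. On each of them $g$ agrees with an element of $\Theta$. Hence
\[
|D-M|=2\Big|\sum_{t\in S}\eps_tg_t\Big|\le2\sqrt{QU(F)}\le(1-2\kappa)Q+\frac{U(F)}{1-2\kappa},
\]
and so
\begin{equation}\label{basic}
|D-M|-(1-\kappa)M\le\frac{U(F)}{1-2\kappa}-\kappa Q-(1-\kappa)\beta(N-1).
\end{equation}
Let $Y$ and $Y'$ be the suprema of the left side over incorrect and over correct fits. Then $Z_k=\max(Y,Y')$ and $-A_k\le Y$.

\medskip\noindent\emph{Incorrect fits.}
Let $\lambda'\in\{\lambda,(1+\kappa)\lambda\}$, $\mu=(1-3\kappa)/(2-4\kappa)<1/2$ and $z=T^{-1-\epsilon/3}$. Then $\lambda'/(1-2\kappa)\le\mu$. Also $e^{-\lambda'(1-\kappa)\beta}\le z$, because $(1-5\kappa)(1+\epsilon/2)\ge1+\epsilon/3$.

By Lemma~\ref{lem:noise}(i) and independence, $\e e^{\mu U(F)}\le C^{N+2}$ for each $F$ of size $N$. There are at most $|S|^N$ such sets. If $F$ misses $H$, the last two terms of (\ref{basic}) sum to at most $-(1-\kappa)\beta(N+1)$.

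If $F$ meets $H$, set aside one point of $F\cap H$. There are at most $|S|^{N-1}$ choices for the other points. Together with $\tau^*$, they cut $S$ into at most $N+1$ intervals, one of which contains the point set aside. Applying Lemma~\ref{lem:noise}(ii) to that interval, and part (i) to the others, gives
\begin{equation}\label{meet}
\e\max_{|F|=N,\ F\cap H\ne\varnothing}e^{\mu U(F)}\le|S|^{N-1}(N+1)C^{N+1}\log T .
\end{equation}
Combining the two cases,
\[
\e e^{\lambda'Y}\le\sum_{N=0}^TC^{N+2}|S|^Nz^{N+1}+\sum_{N=2}^T(N+1)C^{N+1}(|S|z)^{N-1}\log T\le C|S|z\log T .
\]
For large $T$, the last step holds because $|S|z\le T^{-\epsilon/3}$. For bounded $T$, it holds after enlarging $C$. This proves the bound for $A_k$, and it shows that $\e e^{\lambda'Y}\le C$.

\medskip\noindent\emph{Correct fits.}
Inequalities (\ref{basic}) and (\ref{meet}) with $N=1$ give $\e e^{\lambda'Y'}\le C\log T$. Hence $\e e^{(1+\kappa)\lambda Z_k}\le C\log T$.

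It remains to show that $\e e^{cY'}\le C$. By (\ref{decomp}) and Lemma~\ref{lem:flat}, a correct fit satisfies
\[
\Big|\sum_{t\in S}\eps_tg_t\Big|\le X\sqrt Q+\Big|\sum_{t\in G}\eps_t\psi(t)\Big|,\qquad
X=W(I_-)^{1/2}+W(I_+)^{1/2}+Cn^{-1/2}V(H).
\]
We have $2X\sqrt Q\le4X^2+Q/4$. We also have $c_1\|\psi\|_G^2\le Q/4$, where $c_1=1/(4C_1)$. As $1-\kappa\ge1/2$, it follows that
\[
Y'\le4X^2+X',\qquad X'=\max_G\Big\{2\Big|\sum_{t\in G}\eps_t\psi(t)\Big|-c_1\|\psi\|_G^2\Big\}.
\]
As $G$ grows from $\tau^*$ in either direction, $\exp\{\pm c_1\sum_{t\in G}\eps_t\psi(t)-c_1^2\|\psi\|_G^2/2\}$ is a supermartingale that starts at $1$. The maximal inequality gives $\p(X'>y)\le4e^{-c_1y/2}$. Lemma~\ref{lem:noise}(i) and H\"older's inequality now give $\e e^{cY'}\le C$ for small $c$. \qed

\subsection{Proof of Proposition~\ref{prop:splice}}

We need to pass from one polynomial to another using prescribed changepoints, however unevenly they are spaced. For integer $z$, put $\phi_l(z)=\binom{z+l-1}{l}$ if $z>0$, and $\phi_l(z)=0$ otherwise. Then $\phi_d(z)=\phi(z)\one\{z>0\}$, and $\phi_l(z)-\phi_l(z-1)=\phi_{l-1}(z)$ for $l\ge1$.

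\begin{lemma}\label{lem:trans}
In model (P), let $\delta\ge d+1$ and $t_0<\dots<t_d\le t_0+2(d+1)\delta$ be integers. Let $p\in\Theta$ and $\omega=\max_i\delta^i|p^{(i)}(t_d)|$. There are reals $a_l$ such that $p=\sum_{l=0}^da_l\phi(\cdot-t_l)$ and such that
\[
v(t)=\sum_{l=0}^da_l\phi_d(t-t_l)
\]
satisfies $|v(t)|\le C\omega$ for all integers $t\le t_d$. If the $t_l$ are at least $\delta$ apart, then also $|a_l|\le C\omega\delta^{-d}$.
\end{lemma}

\begin{proof}
We use a classical fact due to Popoviciu (see \cite{dB}). A divided difference at integer nodes is a convex combination of divided differences of the same order at consecutive integers in the same range. Indeed, if an integer $z\in(t_0,t_l)$ is not a node, then
\[
[t_0,\dots,t_l]=\frac{z-t_0}{t_l-t_0}[t_0,\dots,t_{l-1},z]+\frac{t_l-z}{t_l-t_0}[z,t_1,\dots,t_l],
\]
and we may use induction on the length of the range.

Let $v_l(t)$ and $p_l(t)$ be the divided differences, at $t_0,\dots,t_l$, of $y\mapsto\phi_d(t-y)$ and of $y\mapsto\phi(t-y)$. At the nodes $y,\dots,y+l$, the first function has divided difference $(-1)^l\phi_{d-l}(t-y)/l!$. Hence $|v_l(t)|\le C\delta^{d-l}$ for $t\le t_d+\delta$.

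Since $p_l=v_l$ on $(t_d,t_d+\delta]$, Lemma~\ref{lem:flat} shows that the polynomial $z\mapsto\delta^{l-d}p_l(t_d+\delta z)$ has coefficients bounded by $C$. It has degree $d-l$ and leading coefficient $(-1)^l/\{l!(d-l)!\}$. Solving a triangular system gives $p=\sum_lb_l\delta^{l-d}p_l$ with $|b_l|\le C\omega$.

Expanding the divided differences defines the $a_l$. Then $v=\sum_lb_l\delta^{l-d}v_l$, which gives the bound on $v$. If the nodes are at least $\delta$ apart, the coefficients of a divided difference of order $l$ are at most $\delta^{-l}$ in modulus. This gives the bound on the $a_l$.
\end{proof}

Let $J=\{u+1,\dots,u+r\}$ with $r=2d+2$. Let $(\theta^{(1)},\theta^{(2)})$ be either $(\theta,\theta^*)$ or $(\theta^*,\theta)$.

\medskip\noindent\emph{Case 1: $\theta$ is incorrect on some region of $J$.}
Then $M_J(\theta)\ge\beta$ by Proposition~\ref{prop:local}, so we can afford extra changes. Put $t_0=\tau^*_{u+1}$. Let $f_t=\theta_t^{(1)}(t)$ for $t\le t_0$, and $f_t=\theta^{(2)}_t(t)$ for $t>t_0$. Set $\theta'_t=\theta_t^{(1)}$ for $t\le t_0$, and $\theta'_t=\theta_t^{(2)}$ for $t>t_0+d$. For $t_0<t\le t_0+d$, let $\theta_t'$ be the polynomial that interpolates $f$ at $t-d,\dots,t$.

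The constraint implies that every fit satisfies $\theta_t(y)=\theta_y(y)$ for all times $y\in[t-d_0,t]$. Hence $\theta'_t$ agrees with $f$ on $[t-d_0,t]$ whenever $t_0\le t\le t_0+d+1$. It follows that $\theta'$ is a fit. Its fitted values are the $f_t$, so $Q_J(\theta')\le Q_J(\theta)$. Also $N_J(\theta')\le N_J(\theta)+r+d+1$. Thus $M_J(\theta')\le(r+d+2)M_J(\theta)$.

\medskip\noindent\emph{Case 2: $\theta$ is correct on every region of $J$.}
Then $M_J(\theta)=Q_J(\theta)$. It suffices to find a splice with $N_J(\theta')\le r$ and $Q_J(\theta')\le CQ_J(\theta)$.

Choose $i\in[u+1,u+r-1]$ to maximise $\delta=\tau^*_{i+1}-\tau_i^*$. Then $n_k\le\delta/4$ for all $k\in J$. The interval $I=(\tau_i^*+n_i,\tau_{i+1}^*-n_{i+1}]$ has at least $\delta/2$ points. On it, $\theta_t^{(2)}-\theta^{(1)}_t$ is a fixed $p\in\Theta$, and $\|p\|_I^2\le Q_J(\theta)$.

In model (E), let $t_0$ be the change of $\theta^{(1)}$ in $S_i$. Let $\theta'_t$ equal $\theta^{(1)}_t$ for $t\le t_0$, then $\theta_t^{(1)}+p$ up to the end of $I$, and $\theta_t^{(2)}$ afterwards. Lemma~\ref{lem:flat}, applied to the first $n_i$ points of $I$, gives $\|p\|_{(t_0,\tau_i^*+n_i]}\le C\|p\|_I$. So $\theta'$ has both required properties.

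In model (P), the choice $r=2d+2$ ensures that $i-d\in J$ or $i+d+1\in J$.
\begin{itemize}
\item If $i-d\in J$, let $t_0,\dots,t_d$ be the changes of $\theta^{(1)}$ in $S_{i-d},\dots,S_i$, and take the $a_l$ from Lemma~\ref{lem:trans}. Put
\[
\theta'_t=\theta^{(1)}_t+\sum_{l:\,t_l<t}a_l\phi(\cdot-t_l)\qquad\text{for }t\le\max I .
\]
This equals $\theta_t^{(2)}$ on $I$, and we continue with $\theta^{(2)}$ after $I$.
\item Otherwise, let $t_0,\dots,t_d$ be the changes of $\theta^{(2)}$ in $S_{i+1},\dots,S_{i+d+1}$, and again take the $a_l$ from Lemma~\ref{lem:trans}. Put
\[
\theta'_t=\theta^{(2)}_t-p+\sum_{l:\,t_l<t}a_l\phi(\cdot-t_l)\qquad\text{for }t\ge\min I .
\]
This equals $\theta_t^{(1)}$ on $I$ and $\theta_t^{(2)}$ after $t_d$. We use $\theta^{(1)}$ before $I$.
\end{itemize}
In both cases we have only added permitted jumps at existing changes. So $\theta'$ is a splice with at most one change in each region of $J$. Its fitted value equals that of $\theta^{(1)}$ or of $\theta^{(2)}$, except possibly at times within $(d+2)\delta$ of $I$. At those times it differs from one of them by at most $C\delta^{-1/2}\|p\|_I$, by Lemmas~\ref{lem:flat} and~\ref{lem:trans}. Hence $Q_J(\theta')\le CQ_J(\theta)$, with $C$ depending only on $d$. \qed

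\subsection{Proof of Theorem~\ref{thm:app} and its corollaries}

By Propositions~\ref{prop:local} and~\ref{prop:splice}, Lemma~\ref{lem:det} applies, with $r$ and $K$ depending only on $d$ and $\epsilon$. The pair $(A_k,Z_k)$ is a function of $(\eps_t)_{t\in S_k}$, so these pairs are independent. Apply Theorem~\ref{thm:main}(b) with $\eta=\kappa$ and $\Gamma=C\log T$. As $\sum_k|S_k|=T$,
\[
1-\p(\cE)\le(C\log T)^{1+2rK/\kappa}\,T^{-\epsilon/3}\le CT^{-\epsilon/4}.
\]
Next apply Theorem~\ref{thm:main}(c) with $\eta=1$, using the bound $\e e^{cZ_k}\le C$. Since $M_j\ge Q_j/2$, this gives the bound on $\hat Q_j$.

On $\cE$, the fit $\hat\theta$ is correct on every region. Corollary~\ref{cor:spline} is then Lemma~\ref{lem:geom}(iii). Corollaries~\ref{cor:poly} and~\ref{cor:spike} follow from $\|\psi_j\|_G^2\le C_1\hat Q_j$, on applying Lemma~\ref{lem:flat} with $I=G$ whenever $|G|\ge d+1$. \qed

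\section{Further proofs for Section \ref{sec:slope}}

\subsection{Proof of Proposition~\ref{prop:lower}}

(i) Let $\tau_j^*=4(d+1)j$, and let $f^*$ be the true signal. For a set $F$ of times, let $\mathcal V_F\subset\mathbb R^T$ be the space of fitted signals whose changes lie in $F$. Write $\mathcal V$ for this space when $F$ is the true set. Differences of order $d+1$ show that $f^*\in\mathcal V_F$ only if $F$ contains every true change. We may therefore multiply $f^*$ by a number so large that, with probability at least $1-1/T$, no other set of size $m^*$ fits as well as the true set. It remains to show that one extra change improves on the true set.

For $d+1\le j\le m^*$, let $b_j(t)$ be the divided difference of $y\mapsto\phi_d(t-y)$ at the $d+2$ nodes $\tau^*_{j-d},\dots,\tau_j^*$ and $\tau_j^*+2(d+1)$. It vanishes outside the range of these nodes. The $b_j$ are translates of one vector, and their supports have bounded overlap. On $(\tau_j^*,\tau_{j+1}^*]$, the vector $b_j$ is non-zero but vanishes at the last $2(d+1)$ points. It is therefore not a polynomial of degree at most $d$ there, and its distance from $\mathcal V$ is at least $c$.

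Let $e_j$ be the normalised projection of $b_j$ onto $\mathcal V^\perp$. Adding the change $\tau_j^*+2(d+1)$ lowers the residual sum of squares by $\langle\eps,e_j\rangle^2$. The preceding facts give $\|\sum_ja_je_j\|^2\le C\sum_ja_j^2$ for all reals $a_j$. So each row of the Gram matrix of the $e_j$ has norm at most $C$.

Put $\zeta=\epsilon/4$. A greedy choice yields at least $cT$ of the $e_j$ whose pairwise inner products are at most $\zeta$. By Slepian's inequality, $\max_j\langle\eps,e_j\rangle$ is stochastically at least the maximum of that many standard normal variables with common correlation $\zeta$. Hence $\max_j\langle\eps,e_j\rangle^2\ge(2-3\zeta)\log T>\beta$ with probability tending to one.

\medskip
(ii) Let $h$ be the integer part that appears in the statement. We may assume $h\ge1$, and the hypothesis gives $h\le c\delta$. Put $f^0=2\Delta\sum_{j=1}^m\phi_d(\cdot-2j\delta)$. For $1\le j\le m$, apply Lemma~\ref{lem:trans} with
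\[
p=2\Delta\{\phi(\cdot-2j\delta-h)-\phi(\cdot-2j\delta)\},\qquad t_l=2(j+1+l)\delta .
\]
Here $\omega\le C\Delta h\delta^{d-1}$. With the resulting $v$, define on $[1,T]$
\[
f^j=f^0+2\Delta\{\phi_d(\cdot-2j\delta-h)-\phi_d(\cdot-2j\delta)\}-v .
\]
This moves the $j$th change by $h$. It alters the sizes of the other changes by at most $C\Delta h/\delta$, and nodes $t_l\ge T$ have no effect. For small $c$, all of $f^0,\dots,f^m$ therefore lie in the stated class.

The difference $f^j-f^0$ vanishes outside $(2j\delta,t_d]$ and is bounded by $C\Delta h\delta^{d-1}$. For small $c$, the Kullback--Leibler divergence satisfies
\[
\|f^j-f^0\|^2/2\le C\Delta^2h^2\delta^{2d-1}\le(\log m)/100 .
\]
The vectors of changepoints are pairwise at distance $h$ in the maximum norm. We finish with \cite[Theorem 2.5]{Tsy}. It implies that if $m\ge2$, if $P_0,\dots,P_m$ have parameters pairwise at least $h$ apart, and if $\mathrm{KL}(P_j,P_0)\le(\log m)/100$ for all $j$, then under some $P_j$ any given estimator errs by at least $h/2$ with probability at least $1/4$. \qed

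\subsection{Proof of Theorem~\ref{thm:clt}}

We work on $\cE$, whose probability tends to one. Below, $k$ ranges over $\{j-1,j,j+1\}$, and $\bar\Delta=\max_k\Delta_k$. We have $\Delta_k^2n_k^3\ge\cS_k\to\infty$ and $\Delta_k^2n_k\to0$, so $n_k\to\infty$.

Describe four lines $\ell_0,\dots,\ell_3$ by their differences $u_0,\dots,u_3$ from the true lines on segments $j-1,\dots,j+2$. Call a random quadruple \emph{tight} if, for each $k$, the two differences adjacent to $\tau_k^*$ satisfy
\[
|u(\tau_k^*)|+n_k|u'|=O_p(n_k^{-1/2}).
\]
The quadruple $(\hat u_0,\dots,\hat u_3)$ of the estimator is tight, by Theorem~\ref{thm:app} and Lemma~\ref{lem:flat}. Let $I_1=(\tau_{j-1}^*,\tau_j^*]$ and $I_2=(\tau_j^*,\tau_{j+1}^*]$, and let $\tilde u_i$ be the least squares line of the noise on $I_i$. Since $\|\tilde u_i\|_{I_i}^2\sim\chi_2^2$, the quadruple $(\hat u_0,\tilde u_1,\tilde u_2,\hat u_3)$ is also tight.

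\medskip\noindent\emph{The cost of a tight quadruple.}
In a tight quadruple the slope errors adjacent to $\tau_k^*$ are $O_p(n_k^{-3/2})=o_p(\Delta_k)$. So the two lines $\ell_i$ and $\ell_{i+1}$ adjacent to $\tau_k^*$ cross at $\tau_k^*+h_k$, where
\begin{equation}\label{cross}
h_k=\pm\{1+o_p(1)\}\frac{(u_{i+1}-u_i)(\tau_k^*)}{\Delta_k}=O_p(\Delta_k^{-1}n_k^{-1/2})=o_p(n_k)
\end{equation}
and the sign is deterministic.

Compare the function that switches lines at the crossing points with the one that switches at the $\tau_k^*$. They differ only between $\tau_k^*$ and $\tau_k^*+h_k$. There the errors of both are linear and of size $O_p(n_k^{-1/2})$. With probability tending to one, this gap lies in a deterministic interval $G_k$ of length $o(n_k)$. By summation by parts and Lemma~\ref{lem:noise}(i), the two costs differ near $\tau_k^*$ by
\[
O_p(|G_k|/n_k)+O_p(n_k^{-1/2})V(G_k)=o_p(1).
\]
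Now hold $\hat u_0$, $\hat u_3$ and all other lines of $\hat\theta$ fixed. By Pythagoras' theorem, the continuous function defined by a tight quadruple $(\hat u_0,u_1,u_2,\hat u_3)$ has cost
\begin{equation}\label{quad}
\Xi+\|u_1-\tilde u_1\|_{I_1}^2+\|u_2-\tilde u_2\|_{I_2}^2+o_p(1),
\end{equation}
where $\Xi$ does not depend on $u_1$ or $u_2$.

\medskip\noindent\emph{A competitor with integer changepoints.}
Let $\ell_0,\dots,\ell_3$ be the lines of $(\hat u_0,\tilde u_1,\tilde u_2,\hat u_3)$, and let $z_{j-1},z_j,z_{j+1}$ be the integer parts of their crossing points. Replace $\ell_1$ and $\ell_2$ by the lines that join the successive points
\[
(z_{j-1},\ell_0(z_{j-1})),\qquad(z_j,\ell_1(z_j)),\qquad(z_{j+1},\ell_3(z_{j+1})).
\]
Each of the two lines moves by $O_p(\bar\Delta)$ at both ends. So it moves by $O_p(\bar\Delta\sqrt{\delta_j+\delta_{j+1}})=o_p(1)$ in the norm $\|\cdot\|_{I_i}$. The new quadruple is tight, and with probability tending to one it defines a fit with $m^*$ changes. By (\ref{quad}), its cost is $\Xi+o_p(1)$.

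\medskip\noindent\emph{Conclusion.}
The cost of $\hat\theta$ is no larger, so (\ref{quad}) gives $\|\hat u_i-\tilde u_i\|_{I_i}=o_p(1)$ for $i=1,2$. By Lemma~\ref{lem:flat} and (\ref{cross}),
\[
\Delta_j(\hat\tau_j-\tau_j^*)=\pm(\tilde u_2-\tilde u_1)(\tau_j^*)+o_p(n_j^{-1/2}).
\]
The variables $\tilde u_1(\tau_j^*)$ and $\tilde u_2(\tau_j^*)$ are independent, centred and Gaussian, with variances $\{4+o(1)\}/\delta_j$ and $\{4+o(1)\}/\delta_{j+1}$. The sum of these variances is of order $1/n_j$, and the theorem follows. \qed

\end{document}
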